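# A short proof of soundness for the categorical semantics of a simple differential programming language

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many machine learning systems differentiate a program by running it, recording the operations performed, and differentiating the record. This record, or *trace*, omits the branches that were not taken, so in general it computes a different function from the program. One therefore needs a proof that its derivative is the right one, even when derivatives are nested inside each other and inside recursive definitions.

Abadi and Plotkin [1] formalized the method in a small language and proved it correct for partial smooth maps between Euclidean spaces. Cruttwell, Gallagher and Pronk [7] interpreted the language in any basic reverse differential restriction category with suitable joins. Their main result is *soundness*: if the primitives are interpreted consistently with their evaluation, then a program, its trace and its value have the same denotation at the given input. It is formulated in [7, §5] as the goal of a mutual induction, which is not printed there. The preparation for it includes preservation of joins by the reverse derivative, enrichment in complete partial orders, and continuity of the interpretation.

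In this paper we give a short and complete proof of that result (Theorem 5.2), including while-loops and general recursion. We count addition among the primitives that must be interpreted consistently; Section 5 explains why this is necessary. Three observations shorten the argument.

1. Equations between partial maps can be checked on elements. Each clause of symbolic differentiation then becomes an instance of an axiom or of one chain rule, with no separate calculation of domains.
2. Control flow interacts with the derivative only through the identity $R[ef]=(e\times1)R[f]$, for restriction idempotents $e$. We never differentiate a join or a fixed point, and we use no continuity.
3. Ordinary and symbolic evaluation are instances of five common rule schemes. Equality at a point and equality near a point obey the same substitution laws, so one argument covers both kinds of evaluation.

The first observation also gives a brief proof of the structural theorem of [7], that a reverse differential restriction category is a differential restriction category (Theorem 3.4). Soundness does not depend on it. No result of [1] or [7] is assumed.

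The closest earlier argument is Abadi and Plotkin's [1, §6]. The invariant that a trace agrees with its program on a neighbourhood of the input is theirs, as is the plan of verifying symbolic differentiation first. They also prove completeness in their model, which we do not consider. Mazza and Pagani [11] use local traces for PCF, and Lucatelli Nunes and Vákár [9] treat differentiation by code transformation using logical relations. Sanada et al. [12] appeal to [7] for part of a recent soundness theorem.

Our tools also have precedents. Elements are a Yoneda-style form of the representation of restriction categories by partial maps [6], and play the role of the term logics of [5, 8]. Germs occur in [3]. For total maps, partial reverse derivatives and their chain rule are developed by Biggin and Lemay [2].

## 2 Background: restriction categories and their elements

### 2.1 Cartesian left additive restriction categories

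We follow [3, §§2–3] and compose from left to right. A **restriction category** assigns to each $f:A\to B$ a map $\overline f:A\to A$, with
$$\overline f f=f,\qquad \overline f\,\overline g=\overline g\,\overline f,\qquad \overline{\overline f g}=\overline f\,\overline g,\qquad f\,\overline g=\overline{fg}\,f.$$
A map $f$ is **total** if $\overline f=1$, and $e$ is a **restriction idempotent** if $e=\overline e$. Hom-sets are partially ordered by $f\le g\iff\overline fg=f$. The composite of two restriction idempotents is their meet. We have $\overline{fg}\le\overline f$, with equality when $g$ is total.

Such a category is **Cartesian left additive** when it has:

- an object $1$ and total maps $!:A\to1$ such that every $f:A\to1$ equals $\overline f\,!$;
- objects $A\times B$ with total projections, and unique pairings with $\langle f,g\rangle\pi_0=\overline gf$ and $\langle f,g\rangle\pi_1=\overline fg$;
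- commutative monoid structures on hom-sets, preserved by postcomposition with projections, such that $\overline0=1$, $\overline{f+g}=\overline f\,\overline g$, $h(f+g)=hf+hg$ and $h0=\overline h0$.

Then $\overline{\langle f,g\rangle}=\overline f\,\overline g$ and $h\langle f,g\rangle=\langle hf,hg\rangle$. Put $\iota_0=\langle1,0\rangle$ and $\iota_1=\langle0,1\rangle$. A **point** is a total map out of $1$.

A **join** is a least upper bound preserved by precomposition. The empty join $\emptyset$ is absorbing for composition. Parallel maps are **compatible** if $\overline fg=\overline gf$ and **disjoint** if $\overline fg=\emptyset$.

### 2.2 Elements

Fix a restriction idempotent $e$ on an object $Z$. An **element** of $A$ at stage $e$ is a map $a:Z\to A$ with $\overline a=e$. For $f:A\to B$, set $f(a)=af$ if this is again an element at stage $e$, and leave $f(a)$ undefined otherwise.

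All elements in one formula have the same stage. An expression with an undefined subexpression is undefined. We write $\simeq$ for "both undefined, or both defined and equal".

**Lemma 2.1.** *At each stage, the elements of an object form a commutative monoid, $1$ has one element, and the elements of $A\times B$ are pairs, added componentwise. Moreover,*
$$(fg)(a)\simeq g(f(a)),\quad \langle f,g\rangle(a)\simeq(f(a),g(a)),\quad (f+g)(a)\simeq f(a)+g(a),\quad 0(a)=0,$$
*and $\overline f(a)$ is $a$ when $f(a)$ is defined and is undefined otherwise. If $f(a)\simeq g(a)$ for all elements at all stages, then $f=g$.*

*Proof.* The zero element is $e0$, the element of $1$ is $e!$, and $(a,b)$ is $\langle a,b\rangle$. The law for composites follows from $\overline{afg}\le\overline{af}\le e$. Both $\langle af,ag\rangle$ and $af+ag$ have restriction $\overline{af}\,\overline{ag}$, which is $e$ exactly when both factors are. The claim about $\overline f$ follows from $a\overline f=\overline{af}a$. For the last claim, taking $a=e=\overline f$ gives $\overline fg=f$. So $f\le g$, and symmetrically $g\le f$. ∎

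We use this lemma without further mention.

## 3 Reverse differential restriction categories

**Definition 3.1** ([7]). A **basic reverse differential restriction category** (basic RDRC) is a Cartesian left additive restriction category with an operation sending $f:A\to B$ to $R[f]:A\times B\to A$, such that:

- **[RD.1]** $R[f+g]=R[f]+R[g]$ and $R[0]=0$;
- **[RD.2]** $\langle a,b+c\rangle R[f]=\langle a,b\rangle R[f]+\langle a,c\rangle R[f]$ and $\langle a,0\rangle R[f]=\overline{af}\,0$;
- **[RD.3]** $R[\pi_j]=\pi_1\iota_j$;
- **[RD.4]** $R[\langle f,g\rangle]=(1\times\pi_0)R[f]+(1\times\pi_1)R[g]$;
- **[RD.5]** $R[fg]=\langle\pi_0,\langle\pi_0f,\pi_1\rangle R[g]\rangle R[f]$;
- **[RD.8]** $\overline{R[f]}=\overline f\times1$;
- **[RD.9]** $R[\overline f]=(\overline f\times1)\pi_1$.

From now on $\mathbb X$ is a basic RDRC. Suppose the domain of $f$ is a finite product, bracketed in any way, with factors named $x,y,\dots$. We write $\pi_x$ for a projection and $R_xf(a,w)$ for the $x$-component of $R[f](a,w)$.

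**Lemma 3.2.**

1. *$R[f](a,w)$ is defined exactly when $f(a)$ is.*
2. *$R_x\pi_y(a,w)$ is $w$ if $x=y$ and $0$ otherwise. Also $R[!q]=0$ for each point $q$.*
3. *For a nonempty tuple $h=\langle h_y\rangle_y$,*
$$R_x[hg](a,w)\simeq\sum_y R_xh_y\big(a,\,R_yg(h(a),w)\big).$$
4. *$R[ef]=(e\times1)R[f]$ for each restriction idempotent $e$.*

*Proof.* (1) is [RD.8].

(2) By [RD.9], $R[1]=\pi_1$. With [RD.3] and [RD.5], this shows that $R[\pi_y](a,w)$ is $w$ padded with zeros. The map $0:A\to1$ is total, so it equals $!$. Hence $R[!q]=0$ by [RD.5], [RD.1] and (1).

(3) Apply [RD.5], and expand $R[h]$ by [RD.4].

(4) By [RD.5], $R[ef](a,w)\simeq R[e](a,R[f](e(a),w))$. By [RD.9], this is $R[f](a,w)$ when $e(a)$ is defined. Otherwise it is undefined. ∎

For a point $p$ of $A$ and maps $f,g:A\to B$, write
$$f=_pg\ \text{ if }\ pf=pg,\qquad\quad f\approx_pg\ \text{ if }\ ef=eg\text{ for some }e=\overline e\text{ with }pe=p.$$
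The second relation says that $f$ and $g$ have the same germ at $p$, and it implies the first. Both are equivalence relations; for transitivity of $\approx_p$, compose the two witnesses.

**Lemma 3.3.** *Let $p,q,w$ be points, and let $\sim$ stand for $=$ throughout or for $\approx$ throughout.*

1. *If $h\sim_pk$, then $hf\sim_pkf$ and $\langle1,h\rangle g\sim_p\langle1,k\rangle g$.*
2. *If $ph=q$ and $f\sim_qg$, then $hf\sim_phg$.*
3. *If $f\approx_qg$, then $R[f]\approx_{\langle q,w\rangle}R[g]$.*

*Proof.* The claims about $=$ are immediate. For $\approx$, let $e$ witness the hypothesis. In (1), use $e$ again. In (2), use $\overline{he}$, since $\overline{he}\,h=he$ and $p\,\overline{he}=\overline{qe}\,p=p$. In (3), use $e\times1$ and Lemma 3.2(4). ∎

This is all the category theory needed for soundness. The remainder of the section concerns the forward derivative and may be skipped.

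Put $D[f]=(\iota_0\times1)R[R[f]]\pi_1$. Naming the factors of a binary product $0$ and $1$, this says $D[f](a,v)\simeq R_1[R[f]]((a,0),v)$. An **RDRC** is a basic RDRC satisfying two more axioms, which on elements read:

- **[RD.6]** $D[R[f]]((a,b),(0,c))\simeq R[f](a,c)$;
- **[RD.7]** $D[D[f]]((a,b),(c,d))\simeq D[D[f]]((a,c),(b,d))$.

The next theorem is [7, Theorem 3.2]. Its total case is [4, Theorem 16], from which we take the idea for (f).

**Theorem 3.4.** *In an RDRC, $D$ is a differential restriction structure. That is, $D[f](a,v)$ is defined exactly when $f(a)$ is, [RD.7] holds, and the following hold wherever their left sides are defined:*

- (a) *$D[f](a,v)$ preserves sums and zero, both in $f$ and in $v$;*
- (b) $D[\pi_j](a,v)=\pi_j(v)$;
- (c) $D[\overline f](a,v)=v$;
- (d) $D[\langle f,g\rangle](a,v)=(D[f](a,v),D[g](a,v))$;
- (e) $D[fg](a,v)=D[g](f(a),D[f](a,v))$;
- (f) $D[D[f]]((a,b),(0,c))=D[f](a,c)$.

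*Proof.* Definedness is Lemma 3.2(1) applied twice, and (a) follows from [RD.1] and [RD.2]. For (b), apply [RD.4] to $R[\pi_0]=\langle\pi_1,0\rangle$ and $R[\pi_1]=\langle0,\pi_1\rangle$. For (c), apply Lemma 3.2(4) to [RD.9].

Suppose that $F=\langle\pi_0k,h\rangle R[g]$, that $h(a,0)=0$, and that $g(k(a))$ is defined. In Lemma 3.2(3) the summand for $\pi_0k$ vanishes, because $R_1\pi_0=0$. Hence
$$R_1F((a,0),v)=R_1h\big((a,0),D[g](k(a),v)\big).\tag{$*$}$$
Applying $(*)$ to the two summands of [RD.4] gives
$$D[\langle f,g\rangle](a,v)=(D[f](a,v),0)+(0,D[g](a,v)),$$
which is (d). For (e), [RD.5] says $R[fg]=\langle\pi_0,h\rangle R[f]$ with $h=\langle\pi_0f,\pi_1\rangle R[g]$, and $h(a,0)=0$ by [RD.2]. Two uses of $(*)$ give
$$D[fg](a,v)=R_1h((a,0),D[f](a,v))=D[g](f(a),D[f](a,v)).$$
Finally, differentiate the definition of $D[f]$ using (a), (b), (d) and (e), and apply [RD.6] to $R[f]$:
$$D[D[f]]((a,b),(0,c))=\pi_1\Big(D[R[R[f]]]\big(((a,0),b),(0,c)\big)\Big)=\pi_1\big(R[R[f]]((a,0),c)\big)=D[f](a,c).\quad∎$$

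## 4 The language and its interpretation

### 4.1 The languages SDPL and SDPL⁺

Types are generated from $\mathsf{real}$ and $1$ by binary products. Given typed operation and predicate symbols, and with $r$ ranging over the reals, the terms and guards of SDPL⁺ are
$$\begin{aligned}
m,n,k::={}&x\mid r\mid *\mid(m,n)\\
\mid{}&m+n\mid\mathsf{op}(m)\mid\mathsf{fst}(m)\mid\mathsf{snd}(m)\mid\mathsf{let}\ x=m\ \mathsf{in}\ n\\
\mid{}&\mathsf{if}\ b\ \mathsf{then}\ m\ \mathsf{else}\ n\mid\mathsf{while}_x\ b\ \mathsf{do}\ m\mid k.\mathsf{rd}(x.m)(n)\\
\mid{}&f(m)\mid\mathsf{letrec}\ f(x):=m\ \mathsf{in}\ n,\\
b::={}&\mathsf{true}\mid\mathsf{false}\mid\mathsf{pred}(m).
\end{aligned}$$
The first line generates the **values**, the first two the **trace terms**, and the first three the language SDPL. From now on $a,w$ denote values, $v$ a closed value, and $\beta$ a truth value.

All terms are assumed well typed, and bound variables are renamed as needed. Three typing rules deserve mention.

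- If $\Gamma,x:T\vdash m:U$, $\Gamma\vdash n:T$ and $\Gamma\vdash k:U$, then $\Gamma\vdash k.\mathsf{rd}(x.m)(n):T$.
- The body of a recursive function has no free ordinary variable other than its parameter.
- If $x:T\vdash b$ and $x:T\vdash m:T$, then the loop has type $T$ in any context containing $x:T$.

### 4.2 Categorical interpretation

As in [7], for SDPL we assume that $\mathbb X$ has countable joins of disjoint maps. For SDPL⁺ we assume joins of all compatible families.

An **interpretation structure** consists of an object $⟦\mathsf{real}⟧$ with points $\hat r$, where $\hat0=0$, a map $⟦\mathsf{op}⟧$ for each operation, and disjoint maps $⟦\mathsf{pred}⟧_{\mathsf{true}},⟦\mathsf{pred}⟧_{\mathsf{false}}$ into $1$ for each predicate. Product types and contexts denote products, and we identify $1\times A$ with $A$.

Given an assignment $\theta$ of maps to function variables, a term $\Gamma\vdash m:T$ denotes a map $⟦m⟧_\theta:⟦\Gamma⟧\to⟦T⟧$. We usually omit $\theta$. A guard $b$ denotes two disjoint restriction idempotents $b_{\mathsf{true}}$ and $b_{\mathsf{false}}$. For a constant guard, $b_\beta$ is $1$ if $b=\beta$ and $\emptyset$ otherwise. The other clauses are
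$$\begin{gathered}
⟦x⟧=\pi_x,\qquad ⟦r⟧={!}\,\hat r,\qquad ⟦*⟧={!},\qquad ⟦(m,n)⟧=\langle⟦m⟧,⟦n⟧\rangle,\qquad ⟦m+n⟧=⟦m⟧+⟦n⟧,\\
⟦g(m)⟧=⟦m⟧⟦g⟧,\qquad ⟦\mathsf{let}\ x=m\ \mathsf{in}\ n⟧=\langle1,⟦m⟧\rangle⟦n⟧,\qquad \mathsf{pred}(m)_\beta=\overline{⟦m⟧⟦\mathsf{pred}⟧_\beta},\\
⟦\mathsf{if}\ b\ \mathsf{then}\ m\ \mathsf{else}\ n⟧=b_{\mathsf{true}}⟦m⟧\vee b_{\mathsf{false}}⟦n⟧,\\
⟦\mathsf{while}_x\ b\ \mathsf{do}\ m⟧=\pi_xL,\quad\text{where }L=\textstyle\bigvee_{i\ge0}(b_{\mathsf{true}}⟦m⟧)^i\,b_{\mathsf{false}},\\
⟦k.\mathsf{rd}(x.m)(n)⟧=\langle\langle1,⟦n⟧\rangle,⟦k⟧\rangle\,R[⟦m⟧]\,\pi_1.
\end{gathered}$$
Here $g$ is an operation, a projection or a function variable, with $⟦\mathsf{fst}⟧=\pi_0$, $⟦\mathsf{snd}⟧=\pi_1$ and $⟦f⟧=\theta(f)$. The map $L$ is formed in the context $x:T$. Since precomposition preserves joins,
$$L=b_{\mathsf{true}}⟦m⟧L\vee b_{\mathsf{false}}.\tag{1}$$

An element $\gamma$ of $⟦\Gamma⟧$ assigns an element to each variable. We drop the semantic brackets when applying a term to an element. The last clause then reads
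$$\big(k.\mathsf{rd}(x.m)(n)\big)(\gamma)\simeq R_xm\big(\gamma[x\mapsto n(\gamma)],\,k(\gamma)\big).\tag{2}$$

### 4.3 Recursive definitions

We set $⟦\mathsf{letrec}\ f(x):=m\ \mathsf{in}\ n⟧_\theta=⟦n⟧_{\theta[f\mapsto h]}$, where $h$ is the least solution of
$$h=⟦x:T\vdash m⟧_{\theta[f\mapsto h]}.\tag{3}$$

Soundness uses only equation (3), and monotonicity is enough for $h$ to exist. In a poset with suprema of all chains, a monotone endomap $F$ has a least fixed point, which lies below every $h$ with $F(h)\le h$ [10]. This fixed point therefore depends monotonically on $F$. Hom-sets are such posets, because chains are compatible. Composition, restriction, pairing, sums and joins are monotone, and so is $R$ by Lemma 3.2(4). By induction, $⟦m⟧_\theta$ is defined and monotone in $\theta$.

The interpretation ignores unused variables and the order of the context.

**Lemma 4.1.** *Suppose $\Delta\vdash m$ and $\Gamma$ contains all the typed variables of $\Delta$. Let $\sigma:⟦\Gamma⟧\to⟦\Delta⟧$ be the projection. Then $⟦\Gamma\vdash m⟧=\sigma⟦\Delta\vdash m⟧$, and $R_xm(\gamma,u)\simeq R_xm(\sigma(\gamma),u)$ for each $x$ in $\Delta$.*

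*Proof.* For any $m$, the first claim implies the second by Lemma 3.2(2,3). We prove the first by induction on $m$. For a derivative, use (2) and the second claim for its body. In every other clause $\sigma$ factors out on the left, since it is total, precomposition preserves pairing, sums and joins, and $\overline{\sigma f}\,\sigma=\sigma\overline f$. ∎

### 4.4 Operational semantics

We are given partial functions $\mathsf{ev}$ and $\mathsf{bev}$ that evaluate operations and predicates on closed values. Each $\mathsf{op}:T\to U$ comes with a symbol $\mathsf{op}_R:T\times U\to T$.

The **symbolic derivative** $w.\mathcal R(x.c)(a)$ of a trace term $c$ is the trace term defined below. We abbreviate it to $\partial(c,w)$ when $x$ and $a$ are fixed. Sums and zeros at other types abbreviate their componentwise versions. Bound variables are distinct and not free in $a$ or $w$, and newly introduced variables are fresh.
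$$\begin{aligned}
\partial(x,w)&=w\\
\partial(c,w)&=0\qquad\text{if $c$ is another variable, a real, or $*$}\\
\partial(c+d,w)&=\partial(c,w)+\partial(d,w)\\
\partial((c,d),w)&=\mathsf{let}\ (y,z)=w\ \mathsf{in}\ \partial(c,y)+\partial(d,z)\\
\partial(\mathsf{op}(c),w)&=\mathsf{let}\ x=a,\ t=\mathsf{op}_R(c,w)\ \mathsf{in}\ \partial(c,t)\\
\partial(\mathsf{fst}(c),w)&=\mathsf{let}\ x=a,\ t=c\ \mathsf{in}\ \partial(c,(w,0))\\
\partial(\mathsf{snd}(c),w)&=\mathsf{let}\ x=a,\ t=c\ \mathsf{in}\ \partial(c,(0,w))\\
\partial(\mathsf{let}\ y=c\ \mathsf{in}\ d,w)&=\mathsf{let}\ x=a,\ y=c\ \mathsf{in}\ \big(\partial(d,w)+\mathsf{let}\ t=w.\mathcal R(y.d)(y)\ \mathsf{in}\ \partial(c,t)\big)
\end{aligned}$$

**Proposition 4.2.** *If $⟦\mathsf{op}_R⟧=R[⟦\mathsf{op}⟧]$ for every operation, then $⟦w.\mathcal R(x.c)(a)⟧=⟦w.\mathsf{rd}(x.c)(a)⟧$ for all trace terms $c$ and values $a,w$.*

*Proof.* Values denote total maps. Given $\gamma$, put $\delta=\gamma[x\mapsto a(\gamma)]$ and $u=w(\gamma)$. By (2), we must show $\partial(c,w)(\gamma)\simeq R_xc(\delta,u)$. We use induction on the size of $c$, for all contexts and all $x,a,w$.

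Variables and constants are covered by Lemma 3.2(2). In the other clauses, apply the induction hypothesis to the recursive calls, and discard auxiliary variables by Lemma 4.1. Rebinding $x$ to $a$ leaves $\delta$ unchanged. With $\delta'=\delta[y\mapsto c(\delta)]$, the clauses evaluate as follows.

| Term | Value of its symbolic derivative at $\gamma$ | Rule |
|---|---|---|
| $c+d$ | $R_xc(\delta,u)+R_xd(\delta,u)$ | [RD.1] |
| $(c,d)$ | $R_xc(\delta,\pi_0(u))+R_xd(\delta,\pi_1(u))$ | [RD.4] |
| $g(c)$ | $R_xc\big(\delta,R[⟦g⟧](c(\delta),u)\big)$ | [RD.5] |
| $\mathsf{let}\ y=c\ \mathsf{in}\ d$ | $R_xd(\delta',u)+R_xc\big(\delta,R_yd(\delta',u)\big)$ | Lemma 3.2(3) |

The third row covers $\mathsf{op}$ by hypothesis, and $\mathsf{fst}$ and $\mathsf{snd}$ by [RD.3]. In each row, the rule on the right says that the middle entry is $\simeq$ to $R_x$ of the term at $(\delta,u)$. In the last row we take $h=\langle1,⟦c⟧\rangle$. Its components are $⟦c⟧$ and the projections, and of the projections only $\pi_x$ contributes, by Lemma 3.2(2). ∎

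The order of evaluation is specified by **evaluation contexts**:
$$\begin{aligned}
E::={}&[\,]\mid E+n\mid a+E\mid(E,n)\mid(a,E)\mid g(E)\mid\mathsf{let}\ y=E\ \mathsf{in}\ n\\
\mid{}&m.\mathsf{rd}(y.n)(E)\mid E.\mathsf{rd}(y.n)(a)\mid\mathsf{if}\ \mathsf{pred}(E)\ \mathsf{then}\ m\ \mathsf{else}\ n.
\end{aligned}$$

**Lemma 4.3.** *For $x$ fresh, $⟦E[k]⟧=\langle1,⟦k⟧\rangle⟦E[x]⟧$.*

*Proof.* We use induction on $E$. On elements, the claim is $E[k](\gamma)\simeq E[x](\gamma[x\mapsto k(\gamma)])$. This is clear for $[\,]$. It passes through each constructor except the conditional, since that constructor is undefined when the argument containing the hole is, and the rest of it ignores $x$ by Lemma 4.1.

For the conditional, put $h=\langle1,⟦k⟧\rangle$ and $j=⟦E[x]⟧⟦\mathsf{pred}⟧_\beta$, and let $n$ be the branch for $\beta$. Since $h\pi_0=\overline h\ge\overline{hj}$,
$$h\,\overline j\,\pi_0⟦n⟧=\overline{hj}\,h\pi_0⟦n⟧=\overline{hj}\,⟦n⟧.$$
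By induction, $\overline{hj}=\mathsf{pred}(E[k])_\beta$. Now take the join over $\beta$. ∎

A **value environment** $\rho$ maps variables to closed values, and $\rho(a)$ is the result of substituting them in $a$. A **function environment** $\varphi$ maps function variables $f$ to closures $(\psi,f,x,n)$, where $\psi$ is a previously constructed function environment.

Ordinary evaluation $\varphi\mid\rho\vdash m\Rightarrow v$ returns a closed value. Symbolic evaluation $\varphi\mid\rho\vdash m\rightsquigarrow c$ returns a trace term. In the following five schemes, $\triangleright$ stands for either arrow, used consistently, and omitted environments are $\varphi\mid\rho$.

**Prim.** Let $m$ be one of $a$, $a+w$, $\mathsf{op}(a)$, $\mathsf{fst}(a)$, $\mathsf{snd}(a)$. Then $m\rightsquigarrow m$. Also $m\Rightarrow v$, if substituting $\rho$ and performing the indicated addition, $\mathsf{ev}$ or projection yields $v$.

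**Step.** From $\varphi'\mid\rho\vdash m'\triangleright t$ infer $m\triangleright t$, in the following cases. Here $\varphi'=\varphi$ unless stated otherwise.

| $m$ | $m'$ |
|---|---|
| $\mathsf{if}\ \beta\ \mathsf{then}\ n_{\mathsf{true}}\ \mathsf{else}\ n_{\mathsf{false}}$ | $n_\beta$ |
| $\mathsf{letrec}\ f(x):=k\ \mathsf{in}\ n$ | $n$, with $\varphi'=\varphi[f\mapsto(\varphi,f,x,k)]$ |
| $\mathsf{while}_x\ b\ \mathsf{do}\ n$ | $\mathsf{if}\ b\ \mathsf{then}\ (\mathsf{let}\ x=n\ \mathsf{in}\ m)\ \mathsf{else}\ x$ |
| $E[\mathsf{if}\ \mathsf{pred}(a)\ \mathsf{then}\ n\ \mathsf{else}\ n']$ | $E[\mathsf{if}\ \beta\ \mathsf{then}\ n\ \mathsf{else}\ n']$, where $\beta=\mathsf{bev}(\mathsf{pred},\rho(a))$ |

**Bind.** From $k\triangleright s$, $s\Rightarrow v$ and $\varphi'\mid\rho'\vdash n\triangleright t$, infer $m\Rightarrow t$ in the ordinary case and $m\rightsquigarrow\mathsf{let}\ x=s\ \mathsf{in}\ t$ in the symbolic case. This applies in two situations.

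- Either $m$ is $\mathsf{let}\ x=k\ \mathsf{in}\ n$, or $m=E[k]$ and $n=E[x]$ with $x$ fresh. Then $\varphi'=\varphi$ and $\rho'=\rho[x\mapsto v]$.
- We have $m=f(k)$ and $\varphi(f)=(\psi,f,x,n)$. Then $\varphi'=\psi[f\mapsto\varphi(f)]$ and $\rho'=\{x\mapsto v\}$.

**Trace.** From $\varphi\mid\rho[x\mapsto\rho(a)]\vdash n\rightsquigarrow c$ infer $w.\mathsf{rd}(x.n)(a)\rightsquigarrow w.\mathcal R(x.c)(a)$.

**Run.** From $m\rightsquigarrow c$ and $c\Rightarrow v$ infer $m\Rightarrow v$.

Each scheme preserves types. They collect the rules for terms in [1, §3], which [7] adopts, together with unrolling for loops. The original rules restrict $k$ in Bind to values or redexes and restrict Run to derivatives. They also omit premises that are instances of Prim, such as $v\Rightarrow v$. Dropping the restrictions only adds derivations, so soundness for these schemes includes soundness for the original rules.

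## 5 Denotational soundness

**Definition 5.1.** An interpretation structure is **differentially denotational** if:

1. $⟦\mathsf{op}_R⟧=R[⟦\mathsf{op}⟧]$;
2. $⟦v⟧⟦\mathsf{op}⟧=⟦\mathsf{ev}(\mathsf{op},v)⟧$ whenever $\mathsf{ev}(\mathsf{op},v)$ is defined, and likewise for addition: $\hat r+\hat s=\widehat{r+s}$;
3. $⟦v⟧⟦\mathsf{pred}⟧_\beta$ is total whenever $\mathsf{bev}(\mathsf{pred},v)=\beta$.

Closed values denote points because the $\hat r$ are total. The definition in [7] also constrains the cases where $\mathsf{ev}$ or $\mathsf{bev}$ is undefined, which we do not need.

The condition on addition is not listed separately in [7], but it has to be included, since it is exactly soundness for the sum of two constants. For instance, take partial smooth maps, no operation or predicate symbols, and $\hat r=r^3$. All the other conditions hold, yet $1+1\Rightarrow2$ is unsound.

A value environment $\rho$ for $\Gamma$ denotes the point $⟦\rho⟧=\langle⟦\rho(x)⟧\rangle_x$ of $⟦\Gamma⟧$. By recursion on its construction, a function environment denotes an assignment: the closure $(\psi,f,x,m)$ denotes the map $h$ of (3), with $\theta$ the assignment denoted by $\psi$. We write $⟦m⟧_\varphi$ for the resulting interpretation.

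**Theorem 5.2 (Soundness).** *Let $\mathbb X$ be a basic RDRC with countable disjoint joins (for SDPL) or all compatible joins (for SDPL⁺), equipped with a differentially denotational interpretation structure. Let $m$ be a well-typed term, let $\varphi,\rho$ be environments of matching types, and put $p=⟦\rho⟧$.*

1. *If $\varphi\mid\rho\vdash m\Rightarrow v$, then $p⟦m⟧_\varphi=⟦v⟧$.*
2. *If $\varphi\mid\rho\vdash m\rightsquigarrow c$, then $⟦m⟧_\varphi\approx_p⟦c⟧$, and hence $p⟦m⟧_\varphi=p⟦c⟧$.*

*In particular, if $m\rightsquigarrow c$ and $c\Rightarrow v$, then $p⟦m⟧_\varphi=p⟦c⟧=⟦v⟧$.*

A trace can fail to evaluate when $\mathsf{ev}$ is partial. Part 2 covers that case too.

*Proof.* We show by induction on derivations that
$$m\triangleright t\quad\text{implies}\quad⟦m⟧_\varphi\sim_p⟦t⟧,$$
where $\sim$ is $=$ for ordinary evaluation and $\approx$ for symbolic evaluation. This suffices, since $p⟦\Gamma\vdash v⟧=⟦v⟧$ for closed $v$ by Lemma 4.1.

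*Prim.* The symbolic case is reflexivity. For the ordinary case, $p⟦a⟧$ is the point $⟦\rho(a)⟧$ for every value $a$. The claim follows from Definition 5.1(2) and the equations for projections.

*Step.* It suffices to show $⟦m⟧_\varphi\approx_p⟦m'⟧_{\varphi'}$. In the first two rows these maps are equal by definition. In the third they are equal by (1) and Lemma 4.1.

In the last row, put $e=\mathsf{pred}(a)_\beta$. Definition 5.1(3) gives
$$pe=\overline{⟦\rho(a)⟧⟦\mathsf{pred}⟧_\beta}\;p=p.$$
Since $e$ is disjoint from the opposite guard, precomposing either conditional with $e$ gives $e$ followed by the branch for $\beta$. So the two conditionals have the same germ at $p$. Lemmas 4.3 and 3.3(1) carry this through $E$.

*Bind.* Let $\sigma$ be the projection from $⟦\Gamma,x:T⟧$ onto the context of $\rho'$. In every case
$$⟦m⟧_\varphi=\langle1,⟦k⟧_\varphi\rangle\,\sigma\,⟦n⟧_{\varphi'}.$$
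For $\mathsf{let}$ this is the definition, for $E[k]$ it is Lemma 4.3, and for a call it is (3).

By induction, the second premise gives $p⟦s⟧=⟦v⟧$, so $p\langle1,⟦s⟧\rangle\sigma=⟦\rho'⟧$. Apply Lemma 3.3(1) to the induction hypothesis for the first premise, and Lemma 3.3(2) to that for the third:
$$⟦m⟧_\varphi\ \sim_p\ \langle1,⟦s⟧\rangle\,\sigma\,⟦n⟧_{\varphi'}\ \sim_p\ \langle1,⟦s⟧\rangle\,\sigma\,⟦t⟧.$$
By Lemma 4.1 the last map is $⟦\mathsf{let}\ x=s\ \mathsf{in}\ t⟧$, which settles the symbolic case. In the ordinary case $t$ is a closed value, so precomposing the last map with $p$ gives the point denoted by $t$.

*Trace.* Put $q=\langle p,p⟦a⟧\rangle$ and $h=\langle\langle1,⟦a⟧\rangle,⟦w⟧\rangle$, so that $ph=\langle q,p⟦w⟧\rangle$ is a point. By induction, $⟦n⟧_\varphi\approx_q⟦c⟧$. Lemma 3.3 and Proposition 4.2 give
$$⟦w.\mathsf{rd}(x.n)(a)⟧_\varphi=h\,R[⟦n⟧_\varphi]\,\pi_1\ \approx_p\ h\,R[⟦c⟧]\,\pi_1=⟦w.\mathcal R(x.c)(a)⟧.$$

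*Run.* By induction $⟦m⟧_\varphi\approx_p⟦c⟧=_p⟦v⟧$, and $\approx_p$ implies $=_p$. ∎

## 6 An operational improvement

The proof of Theorem 5.2 uses symbolic differentiation only through Proposition 4.2, so a modified clause can be checked in isolation. For example, when $x$ is not free in $d$, the authors of [7, §6] propose omitting the summand $\partial(d,w)$ from the clause for $\mathsf{let}\ y=c\ \mathsf{in}\ d$.

The value of that summand is $R_xd(\delta',u)$. By Lemmas 4.1 and 3.2(2,3), it is $0$ whenever $d(\delta')$ is defined. The remaining summand already requires $d(\delta')$ to be defined, by Lemma 3.2(1). Hence Proposition 4.2 and Theorem 5.2 hold, under the same hypotheses, for the shortened clause.
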